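# THE SIZE OF FEDERATED GAUSSIAN PROCESS SUMMARIES: A SHARP ONE-SHOT EXPONENT FOR MATÉRN KERNELS WITH ν > 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Bayesian optimization can replace the exact Gaussian process posterior by a surrogate built from short client summaries. We ask how long these summaries must be for the surrogate to be uniformly accurate. Consider a fixed number $M\ge2$ of clients, each with at most $n$ observations at arbitrary points of $[0,1]^d$, $d\ge2$, and a Matérn kernel of smoothness $\nu>1$. Put
$$\kappa=\frac{d-1}{2\nu+d-1}.$$
If each client sends one message, a sufficiently small constant error requires $\Omega(n^\kappa)$ bits. A weaker polynomial bound holds under arbitrary interaction. Conversely, $n^{\kappa+\varepsilon}$ bits give error $n^{-c(\varepsilon)}$, and the server needs only the sum of the messages. This guarantee holds for the standard deviation on every design. For the mean, it holds with high probability when the objective has bounded RKHS norm and the design is independent of the sub-Gaussian noise. The optimal exponent is thus that of the information gain in dimension $d-1$. The results concern posterior approximation on worst-case data and are not regret bounds.

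## 1 INTRODUCTION

Bayesian optimization selects queries using the mean $\mu$ and standard deviation $\sigma$ of a Gaussian process (GP) posterior. When the data are divided among clients, these functions must be recovered from the clients' messages.

The FBO-FedGP method (Anonymous) adds encrypted summaries computed on a shared support set $\mathcal S$. Its regret bound contains the term $T\sqrt{\beta_T}\,\widehat\Delta$, where $\widehat\Delta$ is the uniform error of the surrogate mean and standard deviation. Its analysis takes $\widehat\Delta=O(|\mathcal S|^{-1/2})$, with no condition on the data, and infers that a polylogarithmic support set suffices.

Such a conclusion is plausible for one data holder. The function $\sigma$ has a modulus of continuity independent of the data, so a bounded number of bits describes it to any fixed accuracy. Merging is harder. Two clients who sample at nearly equal points jointly learn a derivative, and this changes the posterior far away. A summary must therefore anticipate where other clients may have sampled.

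We show that hypersurfaces determine this cost. Data on a hypersurface can be completed in polynomially many ways. Data that are thicker than a hypersurface at many scales already determine the local derivatives, and most of those data can be discarded.

### RELATION TO PRIOR WORK

The standard budget for sparse Matérn posteriors is $\widetilde O(n^{d/(2\nu+d)})$ inducing points, the order of the maximum information gain (Musco & Musco, 2017; Calandriello et al., 2019; Vakili et al., 2022). That budget gives a multiplicative variance guarantee. We study the additive error used by FBO-FedGP and obtain a strictly smaller exponent, counted in bits. Pavlovic et al. (2024) use information-gain-sized messages for distributed kernel bandits with random designs known to the server. Burt et al. (2020) give upper and lower bounds for inducing-variable approximations in KL divergence. Our lower bound applies to arbitrary encodings.

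Several ingredients have precedents. Stein (2011) discusses how nearby observations of a differentiable process obstruct screening. Schäfer et al. (2021) prove exponential screening for homogeneous designs and integer-order operators. We use the exponential-weight method of Combes & Thomas (1973) and Agmon (1982); Shen (1999) proves related decay estimates for potentials that are measures. Our square-function estimate is of the type introduced by Dorronsoro (1985). That sets thicker than hypersurfaces control polynomials appears in Jonsson & Wallin (1984) and Yomdin (2011). Compression by local interpolation follows Wilson & Nickisch (2015).

Our contributions are the following.

- We show that no fixed support set makes the FBO-FedGP surrogate accurate on all two-client designs, for squared exponential kernels or Matérn kernels with $\nu>1$ (Proposition 2).
- For Matérn kernels with $\nu>1$ and $d\ge2$, we prove polynomial lower bounds for all randomized protocols (Theorem 3).
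- For a fixed number of clients and under Assumption 1, we construct an additive summary that matches the one-shot exponent (Theorem 4).

## 2 DISTRIBUTED GAUSSIAN PROCESSES

Unless stated otherwise, $k$ is a Matérn kernel, with spectral density proportional to $(a_0^2+|\xi|^2)^{-s}$, where $s=\nu+d/2$. Its RKHS $\mathcal H$ is $H^s(\mathbb R^d)$ with an equivalent norm $\|\cdot\|$. Write $k_x=k(x,\cdot)$. By rescaling, we take the noise variance of the GP model to be one.

For a finite positive measure $\pi$, define
$$E_\pi(g,h)=\langle g,h\rangle+\int gh\,d\pi,\qquad E_\pi(g)=E_\pi(g,g).$$
Let $G_x^\pi\in\mathcal H$ satisfy $E_\pi(G_x^\pi,h)=h(x)$ for all $h$. When $\pi$ counts the observed inputs, $G^\pi$ is the posterior covariance, and
$$\sigma_\pi^2(x)=G_x^\pi(x)=\sup_{g\ne0}\frac{g(x)^2}{E_\pi(g)}.\tag{1}$$
If $Vg$ lists the values of $g$ at the inputs and $\Sigma=(I+V^*V)^{-1}$, then $G_x^\pi=\Sigma k_x$ and $\mu=\Sigma V^*y$.

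FBO-FedGP uses the distributed PITC approximation of Chen et al. (2012). Its variance is
$$\widehat\sigma^2(x)=k(x,x)-K_{x\mathcal S}\big(K_{\mathcal{SS}}^{-1}-\overline K^{-1}\big)K_{\mathcal Sx},\qquad
\overline K=K_{\mathcal{SS}}+\sum_iK_{\mathcal S\mathcal D_i}C_i^{-1}K_{\mathcal D_i\mathcal S}.\tag{2}$$
Here $C_i$ is the covariance of client $i$'s noisy observations given the process on $\mathcal S$.

## 3 PROBLEM FORMULATION

Each of $M$ clients holds at most $n$ observations with inputs in $\mathcal X=[0,1]^d$. Inputs may repeat, and together they form the *design*. A server without data outputs $(\widehat\mu,\widehat\sigma)$. Its error relative to the exact pooled posterior is
$$\widehat\Delta=\sup_{x\in\mathcal X}\big(|\widehat\mu(x)-\mu(x)|+|\widehat\sigma(x)-\sigma(x)|\big).$$

In a *one-shot* protocol, each client sends one message computed from its own data. An *interactive* protocol permits any exchange. Both may use public and private randomness, and we count bits in the worst case.

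**Assumption 1** (Observations). The labels are $y=f(x)+\epsilon$ with $\|f\|\le B$. The noise variables are independent and $\sigma_0$-sub-Gaussian, and they are independent of the design.

We regard $k,d,M,B,\sigma_0$ as fixed. Constants may depend on them and on the parameter $\varepsilon$ below, but never on $n$ or the data.

## 4 THE PRUNED SUMMARY

### 4.1 OVERVIEW AND PARAMETERS

Let $m=\lfloor s\rfloor$, and let $\mathcal P$ be the polynomials of total degree at most $m$. Divide $\mathcal X$ recursively into $L^d$ equal children, assigning boundary points consistently. A cube $Q$ of level $j$ has side $\ell_Q=L^{-j}$.

We use the following consequence of Wongkew (1993). For nonzero $p\in\mathcal P$, the points of $[0,1]^d$ within distance $\tau$ of $\{p=0\}$ have volume at most $C(d,m)\tau$. Taking $\tau=\sqrt d/L$ gives a constant $C_0=C_0(d,m)\ge1$ such that
$$\{p=0\}\text{ meets at most }C_0L^{d-1}\text{ closed children of any cube.}\tag{3}$$

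Fix a small $\delta>0$ and a power of two $L$ with $L^\delta\ge2C_0$. Set
$$J=\lceil\delta\log_Ln\rceil,\qquad q_j=\lceil(j+1)^2L^{2\nu j}\rceil .$$
For a given client, a level-$j$ cube is **heavy** if it contains at least $q_j$ of that client's inputs. It is **saturated** if it has more than $C_0L^{d-1}$ heavy children.

Fix nodes in the unit cube at which interpolation by $\mathcal P$ is uniquely solvable, and scale them to each cube $P$. Let $v_P(x)$ be the vector of Lagrange basis functions, and let $g_P$ be the vector of node values of $g$.

### 4.2 LOCAL SUMMARIES AND AGGREGATION

---
**Algorithm 1** Pruned local summary

1. Let $\mathcal T$ be the set of heavy cubes with fewer than $J$ saturated proper ancestors.
2. In each child $R$ of a cube in $\mathcal T$, mark the first $q_j$ observations, where $j$ is the level of $R$. If there are fewer, mark all of them.
3. Discard unmarked observations. Assign each retained observation to one cube $R$ that marked it. Its *block* is the cube containing it $J$ levels below $R$.
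4. Clip labels to $[-\sqrt n,\sqrt n]$. For each block $P$, sum over its assigned observations:
$$\mathbf m_P=\sum y\,v_P(x),\qquad \mathbf K_P=\sum v_P(x)v_P(x)^\top .$$
5. Round the entries to multiples of $n^{-4}$ and send them with the block addresses.
---

The server adds the summaries block by block. It defines an operator $A$ and a function $b$ by
$$\langle g,Ah\rangle=\sum_Pg_P^\top\mathbf K_Ph_P,\qquad\langle b,g\rangle=\sum_P\mathbf m_P^\top g_P .$$
It outputs $\widehat\mu=(I+A)^{-1}b$ and $\widehat\sigma^2(x)=\langle k_x,(I+A)^{-1}k_x\rangle$. Both are finite matrix computations on the nodes.

### 4.3 ANALYSIS OF SIZE AND ACCURACY

**Proposition 2** (Fixed Support Sets). *Let $d\ge1$, and let $k$ be squared exponential or Matérn with $\nu>1$. There is $\Delta_1>0$ such that, for every finite $\mathcal S$, some two-client design gives the surrogate (2) error $\sup_x|\widehat\sigma(x)-\sigma(x)|\ge\Delta_1$. The number of observations may depend on $\mathcal S$.*

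**Theorem 3** (Lower Bounds). *Let $k$ be Matérn with $\nu>1$, and let $d\ge2$ and $M\ge2$. There is $\Delta_0>0$ with the following property. Suppose that on every design a protocol achieves $\sup_x|\widehat\sigma(x)-\sigma(x)|\le\Delta_0$ with probability at least $2/3$.*

1. *If it is one-shot, some client sends $\Omega(n^\kappa)$ bits.*
2. *If it is interactive, it uses $\Omega\big(n^{(d-1)/(2\nu+2d-2)}\big)$ bits in total.*

*These bounds hold even when $f=0$. They also hold when only $\mu$ must be approximated, for one fixed $f$ of norm $B>0$ and noise-free labels.*

**Theorem 4** (Upper Bound). *Let $k$ be Matérn with $\nu>0$, let $d\ge1$, and fix $M$. For every $\varepsilon>0$ there are $\delta,c>0$ such that, for all large $n$, Algorithm 1 uses at most $n^{\kappa+\varepsilon}$ bits per client and has the following properties.*

1. *On every design, $\sup_x|\widehat\sigma(x)-\sigma(x)|\le n^{-c}$.*
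2. *Under Assumption 1, $\widehat\Delta\le n^{-c}$ with probability at least $1-1/n$.*

*Within the same budget, the messages can be encoded so that the server needs only their sum modulo a prime.*

The two theorems together give the exponent.

**Corollary 5** (Sharp Exponent). *Let $k$ be Matérn with $\nu>1$, let $d\ge2$, fix $M\ge2$, and adopt Assumption 1. For any target $n^{-o(1)}\le\Delta_n\le\Delta_0$, the least one-shot message length that achieves $\widehat\Delta\le\Delta_n$ with probability $2/3$ on every design is $n^{\kappa+o(1)}$.*

Appendix A proves the lower bounds and Appendix B proves Theorem 4.

## 5 DISCUSSION

Throughout the range of Corollary 5, accuracy has no effect on the exponent. This range includes the target $1/\log n$, which is of the size sought by FBO-FedGP. For the Matérn-$5/2$ kernel in the plane, the exponent is $1/6$, while the information-gain exponent is $2/7$.

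Under its hypotheses, Theorem 3 rules out polylogarithmic communication however the support set is selected. This includes selection by federated clustering, which is covered by the interactive bound. A polylogarithmic guarantee for $\widehat\Delta$ must therefore use some property of the data. We do not show that GP-UCB generates the hard designs, and an optimizer may have low regret without approximating the posterior.

The standard-deviation guarantee in Theorem 4 covers adaptively collected data. The mean guarantee needs the independence in Assumption 1. The additive encoding is compatible with homomorphic aggregation, but we make no privacy claim about the decrypted sum.

## 6 CONCLUSION

For Matérn kernels with $\nu>1$ in dimension $d\ge2$, under the conditions of Corollary 5, one-shot merging costs $n^{\kappa+o(1)}$ bits. The exact interactive exponent and matching lower bounds for $\nu\le1$ are not settled here.

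## A PROOFS OF THE LOWER BOUNDS

Let $F$ be the centered GP with kernel $k(x,z)=\varphi(|x-z|)$. For the kernels in this appendix, the mean-square derivative $D_z=\partial_dF(z)$ exists and has a constant variance $v_D>0$. Also $\varphi'<0$ on $(0,\infty)$, and
$$\operatorname{Cov}(F(x),D_z)=-\varphi'(|x-z|)\frac{x_d-z_d}{|x-z|},\tag{4}$$
with value zero at $x=z$. The posterior variance is at most the mean squared error of any linear predictor built from the observations.

### A.1 PROOF OF PROPOSITION 2

Choose $z\in[0,1/2]^d\setminus\mathcal S$ and put $x_0=z+e_d/2$. Let $W=\lceil h^{-3}\rceil$ and $h\downarrow0$. In the first design, both clients hold $W$ copies of $z$. In the second, client 2's inputs move to $z+he_d$.

A client with $W$ copies of $z'$ contributes
$$\frac{K_{\mathcal Sz'}K_{z'\mathcal S}}{\operatorname{Var}(F(z')\mid F(\mathcal S))+1/W}$$
to $\overline K$. The conditional variance is continuous in $z'$ and positive at $z$. Hence $\widehat\sigma(x_0)$ has the same limit for both designs.

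In the first design, $\sigma^2(x_0)\ge v_1:=\operatorname{Var}(F(x_0)\mid F(z))$. In the second, sample averages and their difference quotient converge in mean square to $F(z)$ and $D_z$. These are uncorrelated, so
$$\limsup_{h\to0}\sigma^2(x_0)\le v_1-\operatorname{Cov}(F(x_0),D_z)^2/v_D .$$
The resulting gap between standard deviations is positive by (4). By stationarity it is independent of $z$ and $\mathcal S$. Take $\Delta_1$ to be one third of this gap. ∎

### A.2 PROOF OF THEOREM 3

We use two standard bounds for public-coin protocols with error $1/3$. Deciding whether two privately held subsets of $[N]$ intersect requires $\Omega(N)$ bits (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). If the first party sends a single message and the second answers, $\Omega(N)$ bits are required even when the second set is a singleton (Kremer et al., 1999).

**Step 1 (A reference posterior).** Put $\Gamma=[0,1]^{d-1}\times\{0\}$ and $x_0=e_d$. Let $g_0$ be the orthogonal projection of $k_{x_0}$ onto the functions vanishing on $\Gamma$. Then
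$$v:=\operatorname{Var}(F(x_0)\mid F|_\Gamma)=g_0(x_0)=\|g_0\|^2 .$$
By (4), each $D_z$ with $z\in\Gamma$ is uncorrelated with $F|_\Gamma$, and $\operatorname{Cov}(F(x_0),D_z)\ge c_1$ for a constant $c_1>0$. Set $a=c_1/v_D$ and $\omega=c_1^2/v_D$.

Fix a finite $Z\subset\Gamma$ and coefficients $\alpha$ such that $U=F(x_0)-\sum_{z\in Z}\alpha_zF(z)$ has variance at most $v+\omega/4$. Then
$$\operatorname{Var}(U-aD_z)\le v-3\omega/4\qquad(z\in\Gamma).\tag{5}$$
In particular $v>0$.

**Step 2 (The designs).** For small $\ell$, choose $N\asymp\ell^{-(d-1)}$ sites $z_1,\dots,z_N\in\Gamma$ at distance at least $\ell$ from each other and from $Z$. Consider $I,I'\subset[N]$ with $|I'|\le p$. Put
$$h=\eta\ell^\nu/\sqrt p,\qquad W=\lceil C_1h^{-2}\rceil,$$
where $\eta$ is a small constant and $C_1$ is a large one.

Client 1 holds $W$ copies of each point of $Z\cup\{z_j:j\in I\}$. Client 2 holds $W$ copies of $z_j+he_d$ for each $j\in I'$. Other clients hold nothing. Each client has $O(p\,\ell^{-(2\nu+d-1)})$ observations.

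**Step 3 (Intersecting sets).** Suppose $j\in I\cap I'$. In (5), replace $D_{z_j}$ by $(F(z_j+he_d)-F(z_j))/h$. For small $\ell$, the variance is at most $v-\omega/2$, uniformly in $j$ by stationarity.

Now replace the process values used by this predictor with their sample averages. This adds variance $(\|\alpha\|_2^2+2a^2/h^2)/W$, which is at most $\omega/4$ for large $C_1$. Thus
$$\sigma^2(x_0)\le v-\omega/4.\tag{6}$$

**Step 4 (Disjoint sets).** Suppose $I\cap I'=\emptyset$. Fix a smooth $\psi$, supported in the open ball of radius $1/2$, with $\psi(0)=1$. Define
$$g_1=\sum_{j\in I'}g_0(z_j+he_d)\,\psi\!\left(\frac{\cdot-z_j-he_d}{\ell}\right).$$
Since $\nu>1$, the function $g_0$ is Lipschitz, so each coefficient is $O(h)$. The supports are disjoint, which gives $\|g_1\|_{H^r}\le C_rh\sqrt p\,\ell^{d/2-r}$ for every integer $r\ge0$. Interpolation yields $\|g_1\|\le Ch\sqrt p\,\ell^{-\nu}=C\eta$.

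The function $g_0-g_1$ vanishes at every input and equals $v$ at $x_0$. By (1),
$$\sigma(x_0)\ge\frac{v}{\sqrt v+C\eta}\ge\sqrt v-C\eta.\tag{7}$$

**Step 5 (Reduction).** For small fixed $\eta$, a constant gap separates (6) from (7). A sufficiently accurate estimate of $\sigma(x_0)$ therefore decides whether $I$ meets $I'$. With $f=0$, each party can generate its own labels. The second party also simulates the server and the remaining clients.

For one-shot protocols, take $p=1$ and $\ell\asymp n^{-1/(2\nu+d-1)}$, so that $N\asymp n^\kappa$. For interactive protocols, take $p=N$ and $\ell\asymp n^{-1/(2\nu+2d-2)}$. In both cases the constant in $\ell$ is chosen to keep each data set within size $n$.

**Step 6 (The mean).** Use noise-free labels from $g_0$. For disjoint sets, these equal the labels from $g_1$. Hence $\mu=(I-\Sigma)g_1$ and $|\mu(x_0)|\le C\eta$.

For intersecting sets, $|g_0(x_0)-\mu(x_0)|=|\langle k_{x_0},\Sigma g_0\rangle|\le\|g_0\|\sigma(x_0)$. By (6),
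$$\mu(x_0)\ge v-\sqrt{v(v-\omega/4)}\ge\omega/8 .$$
For small $\eta$ the same reduction applies, with $f=Bg_0/\sqrt v$. ∎

## B PROOF OF THE UPPER BOUND

Let $\pi_{\rm ret}$ and $\pi_{\rm dis}$ count the retained and discarded inputs of all clients. Let $\mathcal Q$ be the set of cubes that, for some client, are saturated and belong to $\mathcal T$. We write $2Q$ and $4Q$ for closed concentric dilates.

### B.1 THE PRUNED TREE

**Lemma 6** (Size and Depth). *Each client has at most $n^{\kappa+O(\delta)}$ blocks for large $n$, where the constant in the exponent depends only on $\nu$ and $d$. All blocks have level $O(\log n)$. Every discarded input lies in at least $J$ cubes of $\mathcal Q$.*

*Proof.* The ancestors of a heavy cube are heavy, so $\mathcal T$ is a tree. To count its level-$j$ cubes, fix which of their $j$ ancestors are saturated. There are at most $2^j$ patterns. A saturated ancestor has $L^d$ children, and any other ancestor has at most $C_0L^{d-1}$ heavy children. The count is therefore at most
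$$2^jL^J(C_0L^{d-1})^j\le Ln^\delta L^{(d-1+\delta)j}.$$
By heaviness it is also at most $nL^{-2\nu j}$. Use the first bound when $L^j\le n^{1/(2\nu+d-1)}$ and the second otherwise. Each level has at most $n^{\kappa+O(\delta)}$ cubes, and there are $O(\log n)$ nonempty levels. Each cube accounts for at most $L^{d(J+1)}=O(n^{d\delta})$ blocks.

Given a discarded input, let $R$ be the first cube containing it that is outside its owner's $\mathcal T$. The root lies in $\mathcal T$, so $R$ is a child of a cube in $\mathcal T$. It is heavy, since otherwise all its inputs would be marked. Thus it has at least $J$ saturated proper ancestors, all in $\mathcal T$. ∎

### B.2 LOCAL POLYNOMIAL APPROXIMATION

Define the seminorms
$$N_Q(g)=\ell_Q^{-\nu}\|g\|_{L^\infty(4Q)}+\sum_{|\beta|<s}\ell_Q^{|\beta|-s}\|\partial^\beta g\|_{L^2(4Q)},\qquad e_Q(g)=\inf_{p\in\mathcal P}N_Q(g-p).$$

**Lemma 7** (Square Function). *Summing over all dyadic subcubes of $\mathcal X$, we have $\sum_Qe_Q(g)^2\le C\|g\|^2$.*

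*Proof.* Write $g=\sum_{i\ge0}g_i$ by restricting its Fourier transform to the unit ball and to the annuli $2^{i-1}<|\xi|\le2^i$. The numbers $b_i=2^{is}\|g_i\|_2$ satisfy $\sum_i b_i^2\le C\|g\|^2$.

If $v$ has frequencies at most $1/\tau$, Sobolev's inequality on a grid of side $\tau$ gives
$$\sum_{\text{cells}}\|v\|_{L^\infty(\text{cell})}^2\le C\tau^{-d}\|v\|_2^2.\tag{8}$$

Consider the cubes of side $2^{-j}$. For $i\ge j$, take $p=0$ and use (8) with $\tau=2^{-i}$:
$$\sum_Qe_Q(g_i)^2\le C\Big(2^{-2(i-j)\nu}+\sum_{|\beta|<s}2^{-2(i-j)(s-|\beta|)}\Big)b_i^2 .$$
For $i<j$, a Taylor polynomial gives $e_Q(g_i)\le C\ell_Q^{m+1-\nu}\|\nabla^{m+1}g_i\|_{L^\infty(4Q)}$. Using (8) with $\tau=2^{-j}$,
$$\sum_Qe_Q(g_i)^2\le C2^{-2(j-i)(m+1-s)}b_i^2 .$$
Consequently $\big(\sum_{\ell_Q=2^{-j}}e_Q(g)^2\big)^{1/2}\le C\sum_i2^{-c|i-j|}b_i$ for some $c>0$. Young's convolution inequality completes the proof. ∎

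### B.3 A HARDY INEQUALITY

**Lemma 8** (Control on Saturated Cubes). *If $\pi\ge\pi_{\rm ret}$, then $\sum_{Q\in\mathcal Q}N_Q(g)^2\le CE_\pi(g)$.*

*Proof.* Take $Q\in\mathcal Q$ of level $j$, and let $R$ range over the heavy children of a client that placed $Q$ in $\mathcal Q$. The function $p\mapsto\max_R\min_{\overline R}|p|$ is continuous and homogeneous. By (3), it is positive on $\mathcal P\setminus\{0\}$. There are finitely many possible families of children, so compactness and scaling give
$$N_Q(p)\le C\ell_Q^{-\nu}\max_R\min_{\overline R}|p| .$$
Each such $R$ contains at least $q_{j+1}$ retained inputs. Hence
$$\min_{\overline R}|p|\le\|g-p\|_{L^\infty(4Q)}+\Big(q_{j+1}^{-1}\int_Qg^2\,d\pi\Big)^{1/2}.$$
Use $N_Q(g)\le N_Q(g-p)+N_Q(p)$ and take the infimum over $p$. This gives
$$N_Q(g)^2\le Ce_Q(g)^2+\frac{C}{(j+2)^2}\int_Qg^2\,d\pi .$$
Sum over $Q$, using Lemma 7 and the disjointness of cubes at each level. ∎

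### B.4 SCREENING FOR ARBITRARY DESIGNS

Let $\phi_Q$ be scaled copies of a smooth cutoff, with $0\le\phi_Q\le1$, equal to one on $Q$ and supported inside $2Q$. Put $u=\sum_{Q\in\mathcal Q}\phi_Q$.

**Lemma 9** (Weighted Decay). *There are constants $t,C>0$ such that $E_\pi(e^{tu}G_x^\pi)\le C$ for all $x\in\mathcal X$ and all finite $\pi\ge\pi_{\rm ret}$.*

*Proof.* **Step 1 (The weight).** Set $w=e^{tu}$ for $0<t\le1$. The constants in Steps 1–4 are independent of $t$. Let
$$\rho(x)=\min\{\ell_Q:Q\in\mathcal Q,\ x\in2Q\}.$$
If there is no such cube, put $\rho(x)=\infty$ and read its negative powers as zero. Otherwise $\rho(x)\le1$.

On $\Omega=\{(x,y):\rho(x)\le\rho(y),\ \rho(x)<\infty\}$, write $\tau=|x-y|/\rho(x)$. Only levels with side at least $\rho(x)$ contribute to $u$ near $x$ or $y$. The level-$j$ part of $u$ has derivatives of order $r$ bounded by $C_rL^{jr}$. Summing over levels gives, on $\Omega$ and for $1\le|\gamma|\le m$,
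$$|u(x)-u(y)|\le C\log(1+\tau),\qquad u(x)\le C\big(1+\log(1/\rho(x))\big),\tag{9}$$
$$|\partial^\gamma u(x)|\le C\rho(x)^{-|\gamma|},\qquad|\partial^\gamma u(x)-\partial^\gamma u(y)|\le C\rho(x)^{-|\gamma|}\min(1,\tau).\tag{10}$$

Fix $h\in\mathcal H$ and put $E=E_\pi(h)$. Lemma 8 implies
$$\int\rho^{2(|\beta|-s)}|\partial^\beta h|^2\le CE\quad(|\beta|<s),\qquad|h(x)|\le C\rho(x)^\nu E^{1/2}\quad(\rho(x)<\infty).\tag{11}$$

**Step 2 (The inner product).** Write $s=m+\theta$ with $0\le\theta<1$. There are constants $c_\alpha>0$ such that
$$\langle g,h\rangle=\sum_{|\alpha|\le m}c_\alpha\,\mathcal B(\partial^\alpha g,\partial^\alpha h),$$
$$\mathcal B(a,b)=\int ab+\iint(a(x)-a(y))(b(x)-b(y))\Lambda(x-y)\,dx\,dy .$$
Here $\Lambda=0$ if $\theta=0$. Otherwise $\Lambda$ is even and $0\le\Lambda(z)\le C|z|^{-d-2\theta}$. To see this, expand $(a_0^2+|\xi|^2)^m$ and use
$$(a_0^2+|\xi|^2)^\theta-a_0^{2\theta}=c_\theta\int_0^\infty e^{-a_0^2r}\big(1-e^{-r|\xi|^2}\big)r^{-1-\theta}\,dr .$$
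The function $\Lambda$ is the corresponding mixture of heat kernels, and dropping $e^{-a_0^2r}$ gives its upper bound.

Define $\|a\|_*^2=\mathcal B(a,a)+\int_{\rho<\infty}\rho^{-2\theta}a^2$. Then $\|\partial^\alpha h\|_*^2\le CE$ for $|\alpha|\le m$. This is immediate for $\theta=0$ and follows from (11) otherwise.

**Step 3 (Conjugation).** We claim that, for small $t$,
$$|\mathcal B(w^{-1}a,wb)-\mathcal B(a,b)|\le Ct\|a\|_*\|b\|_*.\tag{12}$$
The left side is zero if $\theta=0$, so assume $\theta>0$. With $z=t(u(y)-u(x))$, the difference is the integral against $\Lambda$ of
$$(1-e^z)a(x)b(y)+(1-e^{-z})a(y)b(x).$$
This expression is symmetric in $x,y$ and vanishes when both values of $\rho$ are infinite. It suffices to bound its integral on $\Omega$. With $\chi=e^{|z|}-1$, its absolute value is at most
$$\chi^2|a(x)b(x)|+\chi|a(x)||b(y)-b(x)|+\chi|b(x)||a(y)-a(x)| .$$
By (9), $\chi\le Ct(1+\tau)^{\theta/2}\log(1+\tau)$ for small $t$. Therefore
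$$\int_{y:(x,y)\in\Omega}\chi^2\Lambda(x-y)\,dy\le Ct^2\rho(x)^{-2\theta}\int_0^\infty\frac{(1+\tau)^\theta\log^2(1+\tau)}{\tau^{1+2\theta}}\,d\tau .$$
The last integral is finite. Cauchy–Schwarz proves (12).

**Step 4 (Leibniz remainders).** Write
$$\partial^\alpha(w^{\pm1}h)=w^{\pm1}(\partial^\alpha h+\zeta_\alpha^\pm).$$
We claim $\|\zeta_\alpha^\pm\|_*^2\le Ct^2E$. Each remainder is a bounded sum of terms $pv$, where $v=\partial^\beta h$ and $r=|\alpha|-|\beta|\ge1$. The factor $p$ is a constant times a product of derivatives of $tu$ of total order $r$. By (10),
$$|p|\le Ct\rho^{-r},\qquad|p(x)-p(y)|\le Ct\rho(x)^{-r}\min(1,\tau)\quad\text{on }\Omega .$$
Since $r+\theta\le s-|\beta|$, inequality (11) gives
$$\int\rho^{-2r-2\theta}v^2\le CE.\tag{13}$$
This bounds the single integrals in $\|pv\|_*^2$, and settles the case $\theta=0$. For $\theta>0$, restrict the double integral to $\Omega$ by symmetry and split it in two.

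If $|x-y|>\rho(y)$, the distance exceeds both values of $\rho$. Bound the squared difference by $2|pv|^2(x)+2|pv|^2(y)$ and integrate the tail of $\Lambda$. By (13), the contribution is at most $Ct^2E$.

If $|x-y|\le\rho(y)$, use
$$(pv)(x)-(pv)(y)=(p(x)-p(y))v(x)+p(y)(v(x)-v(y)).$$
The first term contributes at most $Ct^2E$, by (13) and $\int\min(1,\tau)^2\Lambda\,dy\le C\rho(x)^{-2\theta}$.

The second term vanishes if $\rho(y)=\infty$. Otherwise choose $Q\in\mathcal Q$ with $y\in2Q$ and $\ell_Q=\rho(y)$. The segment from $y$ to $x$ lies in $4Q$. Integrating $\nabla v$ along it and using $\int_{|z|\le\ell}|z|^2\Lambda(z)\,dz\le C\ell^{2-2\theta}$ bounds the contribution by
$$Ct^2\sum_{Q\in\mathcal Q}\ell_Q^{2(1-r-\theta)}\|\nabla v\|_{L^2(4Q)}^2 .$$
We have $|\beta|+1\le m<s$ and $1-r-\theta\ge|\beta|+1-s$. Lemma 8 therefore bounds this by $Ct^2E$, which proves the claim.

**Step 5 (Coercivity).** Steps 2–4 give $|\langle w^{-1}h,wh\rangle-\|h\|^2|\le CtE$. The weights cancel in the integral against $\pi$. Hence, for a small fixed $t$,
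$$E_\pi(w^{-1}h,wh)\ge\tfrac12E_\pi(h).$$
The functions $w^{\pm1}$ are smooth and equal to one outside a compact set, so multiplication by them preserves $\mathcal H$. Take $h=wG_x^\pi$. Then
$$\tfrac12E_\pi(h)\le E_\pi(G_x^\pi,wh)=w(x)h(x).$$
If $\rho(x)=\infty$, then $w(x)=1$ and the right side is at most $CE_\pi(h)^{1/2}$. Otherwise (9) and (11) bound it by $C\rho(x)^{\nu-Ct}E_\pi(h)^{1/2}$. Decreasing $t$ so that $Ct\le\nu$ proves the lemma. ∎

### B.5 PROOF OF THEOREM 4

We ignore clipping and rounding until Step 3. The exponent $c>0$ may decrease from line to line.

**Step 1 (Discarding data).** Let $\pi_\lambda=\pi_{\rm ret}+\lambda\pi_{\rm dis}$ for $0\le\lambda\le1$. Differentiating the covariance operator gives
$$-\frac{d}{d\lambda}\sigma_{\pi_\lambda}^2(x)=\int(G_x^{\pi_\lambda})^2\,d\pi_{\rm dis}\le C\min\big(n,\ e^{-2tJ}/\lambda\big).$$
The first bound holds because posterior covariances are bounded. The second follows from Lemma 9, since $u\ge J$ at discarded inputs by Lemma 6. Integrate, splitting at $\lambda=n^{-2}$:
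$$0\le\sigma_{\rm ret}^2(x)-\sigma^2(x)\le C/n+Ce^{-2tJ}\log n\le Cn^{-2c}.\tag{14}$$

Write $\mu(x)-\mu_{\rm ret}(x)=\sum_ja_j(x)y_j$, where the coefficients depend only on the design. Under the GP model, this is a difference of nested conditional expectations. Computing its variance in two ways gives
$$\Big\|\sum_ja_j(x)k_{x_j}\Big\|^2+\|a(x)\|_2^2=\sigma_{\rm ret}^2(x)-\sigma^2(x).$$
Thus both $|\sum_ja_j(x)f(x_j)|$ and $\|a(x)\|_2$ are $O(n^{-c})$.

**Step 2 (Interpolating retained data).** Let $V$ evaluate functions at the retained inputs. Let $\widetilde V$ replace each value $g(x)$ by $v_P(x)^\top g_P$, where $P$ is the assigned block. Then $A=\widetilde V^*\widetilde V$ and $b=\widetilde V^*y$.

Interpolation is bounded and reproduces $\mathcal P$, so its error on $P$ is at most $C\ell_P^\nu e_P(g)$. A client assigns at most $C(\log n)^2(L^J\ell_P)^{-2\nu}$ observations to $P$. Lemma 7 therefore gives
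$$\eta:=\|V-\widetilde V\|\le CL^{-\nu J}\log n\le Cn^{-c}.$$

Put $\Sigma=(I+V^*V)^{-1}$ and $\widetilde\Sigma=(I+\widetilde V^*\widetilde V)^{-1}$. Direct multiplication shows
$$\Sigma-\widetilde\Sigma=\Sigma(\widetilde V-V)^*\widetilde V\widetilde\Sigma+\Sigma V^*(\widetilde V-V)\widetilde\Sigma,$$
$$\Sigma V^*-\widetilde\Sigma\widetilde V^*=\Sigma\big[(V-\widetilde V)^*+V^*(\widetilde V-V)\widetilde V^*\big](I+\widetilde V\widetilde V^*)^{-1},$$
$$(\Sigma V^*-\widetilde\Sigma\widetilde V^*)Vf=(\widetilde\Sigma-\Sigma)f+\widetilde\Sigma\widetilde V^*(\widetilde V-V)f .$$
Every bounded operator $U$ satisfies $\|(I+U^*U)^{-1}U^*\|\le1/2$. All three expressions thus have norm $O(\eta)$. They control, respectively, the change in variance, the change in noise coefficients and the change in the noiseless mean.

**Step 3 (Uniformity and finite precision).** There are at most $Mn$ nonempty client blocks. Rounding therefore changes $A$ and $b$ by $O(n^{-3})$ in norm, and changes the variance by $O(n^{-3})$. Together with Steps 1–2 and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, this proves assertion 1. That argument does not involve the labels.

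Under Assumption 1, clipping is inactive with probability at least $1-1/(2n)$ for large $n$. On this event $\|y\|_2+\|\epsilon\|_2\le Cn$, so rounding changes the mean by $O(n^{-2})$.

Before clipping and rounding, the mean error at each $x$ is a bias of size $O(n^{-c})$ plus a sub-Gaussian variable of scale $O(n^{-c})$. As a function of $x$, the noise part has RKHS norm at most $\|\epsilon\|_2$. The unit ball of $\mathcal H$ is uniformly Hölder continuous. A union bound on a grid of $n^{O(1)}$ points therefore gives a uniform error $O(n^{-c}\sqrt{\log n})$, with further failure probability at most $1/(2n)$. This proves assertion 2.

**Step 4 (Message length and additive encoding).** Every rounded entry and block address takes $O(\log n)$ bits. By Lemma 6, a summary multiplied by $n^4$ is an integer vector $z$ with at most $D=n^{\kappa+O(\delta)}$ nonzero entries. Its length and the magnitudes of its entries are $n^{O(1)}$.

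Choose a prime of size $n^{O(1)}$ exceeding both this length and twice the largest possible magnitude of an aggregate entry. Each client sends the standard Reed–Solomon syndrome
$$\Big(\sum_iz_i\,i^r\Big)_{0\le r<2MD}$$
modulo that prime. Any $2MD$ columns of this Vandermonde system are independent. The sum of the messages therefore determines the $MD$-sparse sum of the summaries, which is all that the server uses.

Each message has $O(D\log n)$ bits. Choosing $\delta$ small makes this at most $n^{\kappa+\varepsilon}$ for large $n$. ∎
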